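# Planar Deployments with a Pose-Independent Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of range-based pose estimation normally depends on the unknown pose. We determine when it does not, assuming coplanar tags and anchors, all-pairs ranging and independent Gaussian noise of a common variance. Let the anchors follow a probability distribution on the wall of a room bounded by a Jordan curve. With two or more tags, the trace of the Cramér–Rao bound is constant exactly when the wall is an ellipse, the anchors are uniform in the eccentric angle, and either the ellipse is a circle or the tags have isotropic scatter. With one tag there are further solutions, including inversions of ellipses, and we list them all. The elliptical deployment minimizes the worst-case bound in its room, exactly for one tag and up to an additive term of the order of the body size for a small, centered, isotropic tag layout. No finite anchor set makes the pose bound constant, but $M$ anchors achieve this within relative error $O(1/M)$.

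## I. INTRODUCTION

### A. Background

A robot carrying several Ultra-Wideband (UWB) tags can infer its position and heading from ranges to fixed anchors. Jiang et al. [1] give a closed-form planar estimator, GN-ULS, that asymptotically attains the Cramér–Rao lower bound (CRLB). Their analysis lets the empirical distribution of the anchors converge to a measure $\mu$.

That work leaves two issues. The CRLB depends on the true pose, so it has to be evaluated at an estimate. It is also left undecided whether the CRLB leads to a deployment strategy [1, App. H]. We treat $\mu$ as a design variable and ask: **for which rooms, anchors and tags is the error bound the same at every pose?** The answer also gives deployments that are optimal over a whole room.

### B. Related Work on Sensor Deployment

For one target at a known position, the optimal range geometries are classified in [2], [3], and [4] treats mixed line-of-sight conditions. Placement for a path or a region has been approached by iterative search [5], sparse convex relaxation [6] and tilings by small symmetric cells [7]. CRLB formulas for rigid bodies appear in [1], [8], [9]. We know of no earlier classification of deployments with a constant bound, nor of the exact worst-case optima given below.

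The closest mathematical work is in potential theory. The affine image of the uniform measure on a circle minimizes a class of anisotropic Coulomb energies confined to an ellipse, regardless of the anisotropy [10], [11]. The constant-potential property behind this result contains the "if" part of our Lemma 1, which is therefore not new. The "only if" part is akin to classical characterizations of ellipses, such as [12]. Our one-tag analysis starts from a case of Balk's theorem on polyanalytic functions of constant modulus [13].

The main difficulty lies elsewhere. We assume only that one nonlinear scalar function of the information matrix is constant, and this matrix mixes the contributions of several moving tags.

### C. Contributions

Under the model of Section II, we obtain three results.

1. For any compactly supported anchor distribution and at least two tags, we characterize when the pose bound is constant in a connected anchor-free region. For anchors on a Jordan wall, only ellipses qualify.
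2. For one tag, we classify all Jordan wall deployments with a constant position bound. The list includes non-elliptical rooms.
3. We prove worst-case optimality results for circular and elliptical rooms. We also show that, among $M\ge3$ equally weighted anchors, the regular polygon minimizes the worst-case position bound over the anchors' convex hull.

Section II sets up the model. Section III gives the classifications, and Section IV the optimality results. Examples follow in Section V. The proofs are in the appendices.

**Notations:** The plane is $\mathbb C$, the unit circle is $\mathbb T$, and $\mathrm i$ is the imaginary unit. Angle brackets $\langle\cdot\rangle$ denote the average over the tag index $i$. We write $\psi(x)=\bar x/x$.

## II. THE ERROR BOUND OF A PLANAR DEPLOYMENT

### A. Range Measurement Model

The tags have distinct body coordinates $s_1,\dots,s_N$. At the pose $(z,t)\in\mathbb T\times\mathbb C$, tag $i$ lies at $x_i=t+b_i$, where $b_i=zs_i$. An anchor at $a$ measures $|x_i-a|$ with additive noise. Put

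$$s_0=\langle s_i\rangle,\qquad r^2=\langle|s_i-s_0|^2\rangle,\qquad \chi=\langle(s_i-s_0)^2\rangle .$$

The tags are *isotropic* if $\chi=0$, that is, if their scatter matrix is a multiple of the identity. Regular polygons are examples.

### B. Assumptions

**Assumption 1.** Tags and anchors are coplanar, and every anchor ranges with every tag. The noises are independent $\mathcal N(0,\sigma^2)$ variables.

**Assumption 2.** The anchor distribution $\mu$ is a compactly supported probability measure. The room $\Omega$ is a connected open set with $\mu(\Omega)=0$. At least one pose is *admissible*, meaning that all $x_i$ lie in $\Omega$.

We speak of a *wall deployment* if $\Omega$ is the interior of a Jordan curve $\Gamma$ and $\mu(\Gamma)=1$. No smoothness or convexity is required.

### C. Complex Formulation

Let $\omega$ and $v$ be increments of the heading and of $t$, and put $v_i=v+\mathrm i\omega b_i$. For $\sigma=1$, the Fisher information per measurement is the quadratic form

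$$F(\omega,v)=\Big\langle\int\frac{\big(\operatorname{Re}[(\bar x_i-\bar a)v_i]\big)^2}{|x_i-a|^2}\,d\mu(a)\Big\rangle=\frac12\big\langle|v_i|^2+\operatorname{Re}(g(x_i)v_i^2)\big\rangle, \tag{1}$$

where

$$g(x)=\int\psi(x-a)\,d\mu(a)=\bar x\,C(x)-D(x),\qquad C(x)=\int\frac{d\mu(a)}{x-a},\quad D(x)=\int\frac{\bar a\,d\mu(a)}{x-a}.$$

The functions $C$ and $D$ are holomorphic in $\Omega$. By dominated convergence, $g$ is continuous at every point that is not an atom of $\mu$.

For a fixed weight $w>0$, the *pose bound* is

$$B(z,t)=\operatorname{tr}(WF^{-1}),\qquad W=\operatorname{diag}(w,1,1),$$

with $B=\infty$ if $F$ is singular. For $w=2$ and $n$ measurements, $\sigma^2B/n$ is the trace of the constrained CRLB used in [1].

For a single tag at $x$, the position information has eigenvalues $(1\pm|g(x)|)/2$. The trace of its inverse is the *position bound*

$$P(x)=\frac4{1-|g(x)|^2}.$$

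Write $g_i=g(x_i)$ and

$$G=\langle g_i\rangle,\qquad H=\langle g_ib_i-\bar b_i\rangle,\qquad L=\langle|b_i|^2-g_ib_i^2\rangle .$$

In the coordinates $(\omega,\operatorname{Re}v,\operatorname{Im}v)$, the matrix of $2F$ is

$$A=\begin{bmatrix}\operatorname{Re}L&-\operatorname{Im}H&-\operatorname{Re}H\\-\operatorname{Im}H&1+\operatorname{Re}G&-\operatorname{Im}G\\-\operatorname{Re}H&-\operatorname{Im}G&1-\operatorname{Re}G\end{bmatrix}. \tag{2}$$

If $A\succ0$, each diagonal block of $A^{-1}$ dominates the inverse of the corresponding block of $A$. Hence

$$B\ge\frac4{1-|G|^2}+\frac{2w}{\operatorname{Re}L}. \tag{3}$$

Suppose that $N\ge2$ and all $g_i$ equal one number $\gamma$ with $|\gamma|<1$. Using the centroid increment $v+\mathrm i\omega zs_0$ in place of $v$ makes (1) block diagonal, and gives

$$B=\frac4{1-|\gamma|^2}+\frac{2(w+|s_0|^2)}{r^2-\operatorname{Re}(\gamma z^2\chi)}. \tag{4}$$

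## III. DEPLOYMENTS WITH A CONSTANT BOUND

One might hope to keep $B$ constant by trading position error against heading error, or by letting one tag gain the information that another loses. Our main theorem excludes both possibilities.

**Theorem 1.** *Let $N\ge2$. Under Assumptions 1 and 2, the following are equivalent.*

*(a) $B$ is finite and constant on some nonempty open set of admissible poses.*

*(b) $g$ equals a constant $\kappa$ throughout $\Omega$, with $|\kappa|<1$ and $\kappa\chi=0$.*

*In this case, at every admissible pose,*

$$B=\frac4{1-|\kappa|^2}+\frac{2(w+|s_0|^2)}{r^2}.$$

See Appendix A for the proof.

**Remark 1.** No finite anchor set satisfies (a). We could otherwise take its whole complement as $\Omega$. But $g(x)-\psi(x)\to0$ as $x\to\infty$, so $g$ is not constant there.

### A. Two or More Tags

Let $\Gamma$ be an ellipse with semi-axes $\alpha\ge\beta>0$. Its *equilibrium distribution* $\mu_\Gamma$ is the law of $(\alpha\cos\phi,\beta\sin\phi)$ in principal coordinates, with $\phi$ uniform. Circles count as ellipses.

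**Lemma 1.** *For a wall deployment, $g$ is constant in $\Omega$ if and only if $\Gamma$ is an ellipse and $\mu=\mu_\Gamma$. In principal coordinates the constant is $\kappa=(\alpha-\beta)/(\alpha+\beta)$.*

Lemma 1 is proved in Appendix B. Combined with Theorem 1, it answers our question.

**Theorem 2.** *Consider a wall deployment with $N\ge2$, under Assumptions 1 and 2. The pose bound is finite and constant on the admissible poses if and only if $\Gamma$ is an ellipse, $\mu=\mu_\Gamma$, and either $\Gamma$ is a circle or the tags are isotropic. Its value is*

$$B=\frac{(\alpha+\beta)^2}{\alpha\beta}+\frac{2(w+|s_0|^2)}{r^2}. \tag{5}$$

**Remark 2.** If also $s_0=0$, the entire information matrix is constant:

$$F=\operatorname{diag}\Big(\frac{r^2}2,\ \frac\alpha{\alpha+\beta},\ \frac\beta{\alpha+\beta}\Big).$$

Whenever [1, Thm. 4] applies, the asymptotic covariance of the GN-ULS heading and position is then known before any range is measured.

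### B. One Tag

With one tag, the error ellipse can rotate while keeping its shape. This gives additional solutions.

**Theorem 3.** *Under Assumption 1, a wall deployment has a finite constant position bound in $\Omega$ if and only if, up to similarity, it is one of the following.*

*(a) An ellipse with its equilibrium distribution.*

*(b) A circle with $\mu=(1-\lambda)\mu_\Gamma+\lambda\delta_p$, where $p\in\Gamma$ and $0<\lambda<1$.*

*(c) The inverted ellipse and distribution*

$$a(\zeta)=\frac{\zeta}{(\zeta-u)(\zeta-q)},\qquad d\mu=\frac1Z\,\frac{|\zeta-q|^2}{|\zeta-u|^2}\,\frac{|d\zeta|}{2\pi},\qquad\zeta\in\mathbb T,$$

*where $|u|>1$, $0<|uq|<1$, and $Z=\big(1+|q|^2-2\operatorname{Re}(q/u)\big)/(|u|^2-1)$.*

*In case (b), $|g|=\lambda$. In case (c), $|g|=|q|/(|u|Z)$.*

Appendix C contains the proof.

## IV. WORST-CASE OPTIMALITY ANALYSIS

We now compare these deployments with those whose bounds vary. Suprema of $B$ are taken over admissible poses, and $\rho=\max_i|s_i|$.

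**Theorem 4.** *Suppose Assumption 1 holds.*

*(a) Let $N\ge2$ and $s_0=0$. Suppose Assumption 2 holds and $\Omega$ contains a closed disc of radius $\rho$. Then $\sup B\ge4+2w/r^2$. A wall deployment attains equality if and only if it is the uniform distribution on a circle.*

*(b) Let $\Gamma$ be an ellipse, and let $\mu$ be any probability measure on or inside $\Gamma$. Over the interior points that are not atoms of $\mu$,*

$$\sup P\ge\frac{(\alpha+\beta)^2}{\alpha\beta}.$$

*Equality holds for $\mu_\Gamma$ and for no other distribution on $\Gamma$.*

*(c) For each ellipse $\Gamma$ there is a constant $K$ with the following property. If $N\ge2$, $s_0=0$ and $\rho\le\beta/4$, every wall deployment on $\Gamma$ satisfies*

$$\sup B\ge\frac{(\alpha+\beta)^2}{\alpha\beta}+\frac{2w}{r^2}-K\rho .$$

The proof is in Appendix D.

**Remark 3.** Since $r\le\rho$, this yields a joint design rule for centered tags within a given radius $\rho$. Put the tags on a regular polygon of that radius, and distribute the anchors by $\mu_\Gamma$. Among wall deployments, the rule is exactly minimax in a circular room of radius greater than $\rho$. In an elliptical room with $\beta\ge4\rho$, it is minimax up to $K\rho$, a relative gap of $O(\rho^3)$.

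The next theorem concerns finitely many anchors of equal weight.

**Theorem 5.** *Suppose Assumption 1 holds and $M\ge3$.*

*(a) Place $M$ anchors on an ellipse at equally spaced values of $\phi$. Let $B_M$ be their pose bound and $B_\Gamma$ that of $\mu_\Gamma$. For any $N\ge2$ tags and every admissible pose,*

$$\Big|\frac{B_\Gamma}{B_M}-1\Big|\le\frac{\pi(\alpha+\beta)}{\beta M}.$$

*The left side decays exponentially in $M$, uniformly over poses whose tags lie in a fixed compact subset of $\Omega$.*

*(b) Take any $M$ anchors, not all coincident. Over their convex hull with the anchors removed,*

$$\sup P\ge\frac{4M^2}{M^2-4}.$$

*The regular $M$-gon attains equality, even when the supremum is extended to its open circumscribed disc.*

We prove this in Appendix E.

## V. EXAMPLES AND DISCUSSIONS

### A. Examples

Take an elliptical room with $\alpha=2\beta$ and three centered tags on an equilateral triangle of circumradius $r$. Under $\mu_\Gamma$, the trace of the CRLB is $(\sigma^2/n)(9/2+4/r^2)$ at every admissible pose.

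In Theorem 3(c), the choice $u=2$, $q=1/4$ gives a non-elliptical room with $P\equiv676/133$. By Theorem 2, no wall deployment makes the pose bound constant in that room.

For $M=3$, $4$ and $8$, the optimal values in Theorem 5(b) are $36/5$, $16/3$ and $64/15$. The smallest value of $P$ possible even at a single point is $4$.

### B. Discussions

The common noise variance is used throughout, and we make no claim for noise that grows with distance. A constant bound also need not be an optimal one. In Theorem 3(b), removing the atom improves the bound everywhere.

## VI. CONCLUSION AND FUTURE WORK

For coplanar ranging with a common Gaussian noise level, ellipses are the only Jordan walls on which anchors can give a pose-independent error bound. A single tag also admits inverted ellipses. The exact minimax deployment for a body of finite size in a noncircular ellipse remains open, as does the minimax problem for polygonal rooms.

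## APPENDIX A: PROOF OF THEOREM 1

Formula (4) shows that (b) implies (a) and gives the value of $B$. For the converse, we show that $C$ and $D$ are rational and then exclude their poles.

Call a function *at most quadratic* if it is algebraic of degree at most two over the rational functions.

**Lemma 2.** *Let $f$ be holomorphic in $\Omega$ and $N\ge2$. Let $I\times V$ be a product of an open arc and an open disc, consisting of admissible poses. If $\varphi(t,z)=\sum_if(t+zs_i)$ is at most quadratic in $t$ for each $z\in I$, then $f$ is rational.*

*Proof.* After shrinking $V$, the function $\varphi$ is holomorphic on $V\times U$, where $U$ is a small complex disc centered on $I$. There is an integer $d$ such that the functions $t^j\varphi^k$, $0\le j\le d$, $0\le k\le2$, are linearly dependent for uncountably many $z\in I\cap U$. Their Wronskian in $t$ therefore vanishes on $V\times U$.

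By the Wronskian criterion, they are dependent over the field $\mathcal K$ of meromorphic functions of $z\in U$. So the field $\mathcal E=\mathcal K(t)(\varphi)$ has degree at most two over $\mathcal K(t)$. Being an algebraic extension, it is closed under $\partial_t$ and $\partial_z$. With $f_1=f^{(N-1)}$,

$$\partial_z^k\partial_t^{N-1-k}\varphi=\sum_is_i^kf_1(t+zs_i),\qquad 0\le k\le N-1 .$$

This Vandermonde system shows that every $f_1(t+zs_i)$ lies in $\mathcal E$.

Any three elements of $\mathcal E$ are dependent over $\mathcal K(t)$. Specializing to a generic $z$ gives two facts. First, $f_1$ is at most quadratic, on all of $\Omega$ by the identity theorem. Second, $1$, $f_1(x)$ and $f_1(x+b)$ are locally dependent over $\mathbb C(x)$, where $b=z(s_2-s_1)\ne0$.

If $f_1$ were not rational, $f_1(x)$ and $f_1(x+b)$ would generate the same quadratic extension of $\mathbb C(x)$. Its branch points in $\mathbb C$ would form a nonempty finite set invariant under translation by $b$. This is impossible, so $f_1$ is rational.

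Integrating, $f$ is locally a rational function plus a finite sum $\sum_pR_p(x)\log(x-p)$, with polynomials $R_p$ determined by $f_1$. Choose $z\in I$ such that the points $p-zs_i$ are all distinct. If some $R_p\neq0$, then $\varphi(\cdot,z)$ has infinitely many branches around $p-zs_1$, although it is algebraic. Hence all $R_p$ vanish. ∎

Now suppose that $B=2c$ on a product $I\times V$ as in Lemma 2. By (3), $c>2$. From (2),

$$\det A=(1-|G|^2)\operatorname{Re}L-|H|^2-\operatorname{Re}(\bar GH^2),$$

$$\operatorname{tr}(W\operatorname{adj}A)=w(1-|G|^2)+2\operatorname{Re}L-|H|^2 .$$

With $\Delta=GL+H^2$, the equation $\operatorname{tr}(WA^{-1})=c$ becomes

$$(c-2)\operatorname{Re}L-(c-1)|H|^2-c\operatorname{Re}(\bar G\Delta)+w(|G|^2-1)=0. \tag{6}$$

**Step 1: $C$ and $D$ are rational.** Put $X=(1,G,H,L,\Delta)$. Equation (6) reads $h(X,X)=0$ for a Hermitian form $h$ on $\mathbb C^5$. The form is nondegenerate, since its blocks on $(1,L)$, $(G,\Delta)$ and $H$ have determinants $-(c-2)^2/4$, $-c^2/4$ and $1-c$. Moreover $Q(X)=0$, where

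$$Q(y_0,\dots,y_4)=y_0y_4-y_1y_3-y_2^2 .$$

We separate holomorphic from antiholomorphic dependence, a standard device for Hermitian identities [14]. Fix $z\in I$ and replace $\bar t$ by an independent variable $\tau$, so that

$$g_i=(\tau+\bar b_i)C(t+b_i)-D(t+b_i).$$

The entries of $X$ are polynomials in $\tau$ with coefficients holomorphic in $t$. Let $e_0=1,e_1,\dots,e_m$ be a basis over $\mathbb C(t)$ of the span of these coefficients. Then

$$X=\sum_le_l(t)X_l(t,\tau),\qquad 0\ne X_l\in\mathbb C(t)[\tau]^5 .$$

The first entry of $X_0$ is $1$, and that of every other $X_l$ is $0$.

The holomorphic functions $t^je_l$ are linearly independent over $\mathbb C$. Hence so are the products $t^je_l\,\overline{t^ke_{l'}}$. Clearing denominators in (6) therefore gives $h(X_l,X_{l'})=0$ at $\tau=\bar t$, for all $l,l'$.

A subspace on which $h$ vanishes identically has dimension at most two. So all $3\times3$ minors of $(X_0,\dots,X_m)$ vanish at $\tau=\bar t$, and hence identically. Comparing first entries, either $X=X_0$, or

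$$X=X_0+e\,X_1$$

for a scalar function $e(t,\tau)$.

In the second case, $e$ is a root of the polynomial $\lambda\mapsto Q(X_0+\lambda X_1)$, which has degree at most two over $\mathbb C(t,\tau)$. We claim that this polynomial is nonzero.

Otherwise, take a generic $t\in V$ and $\tau=\bar t$. For every $\lambda\in\mathbb C$, the vector $X+\lambda X_1$ has first entry $1$ and annihilates both $Q$ and $h$. Form $A(\lambda)$ from its three middle entries by (2). For small $\lambda$, this matrix is positive definite and satisfies $\operatorname{tr}(WA(\lambda)^{-1})=c$. But $A(\lambda)$ is real-affine in $\lambda$, and $A\mapsto\operatorname{tr}(WA^{-1})$ is strictly convex. So $A(\lambda)$ is constant, and the three middle entries of $X_1$ vanish. The equation $Q=0$ then forces its last entry to vanish, contradicting $X_1\ne0$.

In both cases, $G$ satisfies a nonzero polynomial equation in $(t,\tau,G)$ of degree at most two in $G$. Write $G=\tau\varphi_1+\varphi_0$, where

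$$\varphi_1=\langle C(t+b_i)\rangle,\qquad\varphi_0=\langle\bar b_iC(t+b_i)-D(t+b_i)\rangle .$$

The part of the equation of highest total degree in $(\tau,G)$ shows that $\varphi_1$ is at most quadratic. Removing any common factor $\tau$ and setting $\tau=0$ shows the same for $\varphi_0$. This holds for each $z\in I$, so $C$ is rational by Lemma 2. Then $\langle D(t+b_i)\rangle$ is at most quadratic, and $D$ is rational too.

**Step 2: the form of $g$.** Let $\Pi$ be the set of finite poles of $C$ or $D$. For the rest of this appendix, extend $g$ from $\Omega$ to $\mathbb C\setminus\Pi$ by the formula $\bar xC-D$.

The poses with no tag in $\Pi$ form a connected set, being the complement of finitely many smooth curves in $\mathbb T\times\mathbb C$. Equation (6) holds on this set by analyticity. Wherever $A\succ0$, it gives $\operatorname{tr}(WA^{-1})=c$, and hence $A\succeq W/c$. The subset where $A\succ0$ is thus nonempty, open and closed. It follows that $A\succeq W/c$ and $|G|<1$ at all these poses.

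Let one tag approach $p\in\Pi$ while the others stay away from $\Pi$. This shows that $g$ is bounded near $p$. Let $C_k$ and $D_k$ be the Laurent coefficients at $p$ of $C$ and of $D-\bar pC$. On the circle $|x-p|=\varepsilon$, the Fourier coefficient of $g$ of order $-k$ is

$$\varepsilon^{-k}(\varepsilon^2C_{1-k}-D_{-k}).$$

Boundedness forces $D_{-k}=0$ for $k\ge1$ and $C_{-k}=0$ for $k\ge2$.

Therefore $g$ is a sum of terms $\lambda_p\psi(x-p)$, with $\lambda_p\ne0$, and a polynomial in $x,\bar x$. The tag average of this polynomial is bounded in $t$ and has the same terms of highest degree. So the polynomial is constant:

$$g(x)=\kappa+\sum_{q\in\Pi}\lambda_q\frac{\bar x-\bar q}{x-q}. \tag{7}$$

**Step 3: an identity at the poles.** Suppose $\Pi\ne\emptyset$, and put $\Lambda=\sum_q\lambda_q$. Replace $\bar t$ by $\tau$ and $\bar z$ by $1/z$. Then (6) becomes an identity of rational functions in three independent complex variables $t,\tau,z$. With $y_i=\tau+\bar s_i/z$, the quantities $g_i$ and $\bar g_i$ become

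$$g_i=\kappa+\sum_q\lambda_q\frac{y_i-\bar q}{x_i-q},\qquad g_i^*=\bar\kappa+\sum_q\bar\lambda_q\frac{x_i-q}{y_i-\bar q}.$$

The vector $X$ is affine in each $g_j$, because

$$N\,\partial\Delta/\partial g_j=\langle|b_i|^2-2\bar b_ib_j-g_i(b_i-b_j)^2\rangle$$

does not involve $g_j$. Thus (6) is affine in each of $g_j$ and $g_k^*$. Put $d_i=s_i-s_j$ and $d_i'=\bar s_i-\bar s_k$. The coefficient of $g_jg_k^*$ in (6), multiplied by $N^2$, is

$$w+s_j\bar s_k-c\,\big\langle d_id_i'-\tfrac12z^2d_i^2g_i-\tfrac12z^{-2}d_i'^2g_i^*\big\rangle. \tag{8}$$

Choose $p,p'\in\Pi$ and $j,k$ with $(j,p)\ne(k,p')$. For generic $z$, set $t_0=p-zs_j$ and $\tau_0=\bar p'-\bar s_k/z$. Only $g_j$ and $g_k^*$ are singular at $(t_0,\tau_0)$. Their residues, in $t$ and $\tau$ respectively, are

$$\lambda_p\big(\bar p'-\bar p+(\bar s_j-\bar s_k)/z\big),\qquad\bar\lambda_{p'}\big(p-p'+z(s_k-s_j)\big),$$

and both are nonzero. Multiplying (6) by $(t-t_0)(\tau-\tau_0)$ and passing to the limit shows that (8) vanishes at $(t_0,\tau_0)$.

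At this point $x_i=p+zd_i$ and $y_i=\bar p'+d_i'/z$. Let $z\to\infty$, and put $E=\sum_q\lambda_q(\bar p'-\bar q)(p-q)$. For $i\ne j$ and $i\ne k$ respectively,

$$z^2d_i^2g_i=\kappa z^2d_i^2+zd_i\sum_q\lambda_q(\bar p'-\bar q)+\Lambda d_id_i'-E+O(1/z),$$

$$z^{-2}d_i'^2g_i^*=\bar\lambda_{p'}d_id_i'+O(1/z).$$

The terms with $g_j$ and $g_k^*$ are absent from (8). Its coefficients of $z^2$, $z$ and $1$ therefore give

$$\kappa\big(\chi+(s_j-s_0)^2\big)=0, \tag{9}$$

$$(s_j-s_0)\sum_q\lambda_q(\bar p'-\bar q)=0, \tag{10}$$

$$\frac{w+s_j\bar s_k}c=\Big(1-\frac{\Lambda+\bar\lambda_{p'}}2\Big)\big(r^2+(s_j-s_0)(\bar s_k-\bar s_0)\big)+\frac{N-1}{2N}E. \tag{11}$$

**Step 4: there are no poles.** Every pair $j,p'$ occurs in (9) and (10), since we may take $k\ne j$. If $\kappa\ne0$, averaging (9) over $j$ gives $\chi=0$, and then (9) makes all tags coincide. Hence $\kappa=0$. Equation (10) gives $\Lambda\bar p'=\sum_q\lambda_q\bar q$ for every $p'\in\Pi$.

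Suppose $\Pi$ has at least two points. Then $\Lambda=0$. For $p\ne p'$, equation (11) holds for all $j,k$. Its alternating sum over $j,k\in\{1,2\}$ yields $1/c=1-\bar\lambda_{p'}/2$. Thus every $\lambda_{p'}$ equals $2-2/c>0$, contradicting $\Lambda=0$.

Suppose instead that $\Pi=\{p\}$, so $g=\lambda\psi(x-p)$. As $t\to\infty$ along a ray, all $g_i$ tend to a common value $\gamma$, and every $\gamma$ with $|\gamma|=|\lambda|$ occurs. The limit matrix still satisfies $A\succeq W/c$. Hence $|\lambda|<1$, and (4) equals $2c$ for all such $\gamma$. This forces

$$\chi=0,\qquad \frac1c<\frac{1-|\lambda|^2}2\le1-\operatorname{Re}\lambda. \tag{12}$$

Two distinct tags have $\chi\ne0$, so $N\ge3$. For fixed $j$, both sides of (11) are affine in $\bar s_k$, and they agree at the $N-1\ge2$ values with $k\ne j$. Their slopes agree, so $s_j/c=(1-\operatorname{Re}\lambda)(s_j-s_0)$ for every $j$. Subtracting two of these equations gives $1/c=1-\operatorname{Re}\lambda$, contradicting (12).

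Thus $\Pi$ is empty. By (7), $g\equiv\kappa$, and $|\kappa|=|G|<1$. Finally, (4) is constant for $z\in I$ only if $\kappa\chi=0$. ∎

## APPENDIX B: PROOF OF LEMMA 1

**Sufficiency.** After a similarity, $\mu_\Gamma$ is the image of the uniform measure on $\mathbb T$ under $\Phi(\zeta)=\zeta+\kappa/\zeta$, with $\kappa=(\alpha-\beta)/(\alpha+\beta)$. This map sends $|\zeta|\ge1$ onto the closed exterior of $\Gamma$. For $x\in\Omega$, both roots $\xi_1,\xi_2$ of $\zeta^2-x\zeta+\kappa$ therefore lie in the open unit disc. On $\mathbb T$,

$$\psi(x-\Phi(\zeta))=R(\zeta):=\frac{(1-\bar\xi_1\zeta)(1-\bar\xi_2\zeta)}{(\zeta-\xi_1)(\zeta-\xi_2)}. \tag{13}$$

The function $R$ is holomorphic on $|\zeta|\ge1$, including at infinity. Its mean over $\mathbb T$ is $R(\infty)=\bar\xi_1\bar\xi_2=\kappa$.

**Necessity.** We use two classical facts about Jordan domains. A conformal map from a disc onto such a domain extends to a homeomorphism of the closures (Carathéodory [15]). If the domain is bounded, every function continuous on its closure and holomorphic inside is a uniform limit of polynomials (a case of Mergelyan's theorem [16]).

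Call $f$ a *test function* if it is continuous on $\widehat{\mathbb C}\setminus\Omega$, holomorphic in the interior of that set, and zero at infinity. We need the following consequence.

> (T) If a complex measure $\nu$ with compact support in $\mathbb C\setminus\Omega$ satisfies $\int(x-a)^{-1}d\nu(a)=0$ for all $x\in\Omega$, then $\nu$ annihilates every test function.

Indeed, differentiation at a point $x_0\in\Omega$ shows that $\nu$ annihilates $(a-x_0)^{-k}$ for all $k\ge1$. Polynomial approximation in the variable $1/(a-x_0)$ then gives (T).

Let $\Phi$ be a conformal map from $|\zeta|>1$ onto the exterior of $\Gamma$ that fixes infinity. We identify $\Gamma$ with $\mathbb T$ through $a=\Phi(\zeta)$. The powers $\zeta^{-k}$, $k\ge1$, are test functions.

If $g\equiv\kappa$, differentiation in $\bar x$ gives $C=0$, so $D=-\kappa$. Also $\int a(x-a)^{-1}d\mu=xC-1=-1$. Thus (T) applies to $\mu$ and to $(\bar a-\kappa a)\mu$.

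The first application shows that the real measure $\mu$ is uniform in $\zeta$. The second shows that $\bar\Phi-\kappa\Phi$ has no Fourier coefficients of positive order. Writing

$$\Phi=\Phi_1\zeta+\Phi_0+\sum_{k\ge1}\Phi_{-k}\zeta^{-k},$$

we obtain $\bar\Phi_{-1}=\kappa\Phi_1$ and $\Phi_{-k}=0$ for $k\ge2$. So $\Phi$ is real-affine on $\mathbb T$. The Jordan curve $\Gamma$ is therefore an ellipse, and $\mu=\mu_\Gamma$. ∎

## APPENDIX C: PROOF OF THEOREM 3

**Sufficiency.** Case (a) is Lemma 1. In case (b), $g=\lambda\psi(x-p)$.

In case (c), the Poisson formula shows that $Z$ normalizes $\mu$. The map

$$\Phi=1/a=\zeta+uq/\zeta-u-q$$

sends $\mathbb T$ to an ellipse, with $0=\Phi(u)$ outside it. For $x\in\Omega$, the point $1/x$ lies inside this ellipse. Hence $\Phi-1/x=(\zeta-\xi_1)(\zeta-\xi_2)/\zeta$, with $|\xi_1|,|\xi_2|<1$ and $\xi_1\xi_2=uq$.

Define $R$ from these roots as in (13). Since $x-a=x(\Phi-1/x)/\Phi$ and $\psi$ is multiplicative, on $\mathbb T$ we have

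$$\psi(x-a)\frac{|\zeta-q|^2}{|\zeta-u|^2}=\psi(x)R(\zeta)\frac{(\zeta-q)^2}{(1-\bar u\zeta)^2}.$$

The right side is holomorphic on $|\zeta|\ge1$, including at infinity. Evaluating it there gives $g(x)=\psi(x)\bar q/(\bar uZ)$. Moreover $|g|<1$, because $\mu$ is not supported on a line.

**Necessity.** Let $|g|\equiv\ell<1$. If $\ell=0$ or $C\equiv0$, then $g$ is constant, and Lemma 1 gives (a). Assume otherwise.

We first derive the required case of Balk's theorem [13]. On a disc where $C\ne0$, put $S=D/C$. Replace $\bar x$ by an independent variable $\tau$ in $g\bar g=\ell^2$. This shows that $1/\big(C(x)(\tau-S(x))\big)$ is affine in $x$ for each $\tau$ in an open set.

Its second $x$-derivative is rational in $\tau$, and the coefficient of $(\tau-S)^{-3}$ is $2S'^2/C$. Thus $S$ is a constant $\bar p$, and $1/C$ is affine. Since $|x-p||C|=\ell$, we obtain

$$C=\frac\lambda{x-p},\qquad D=\bar pC,\qquad|\lambda|=\ell .$$

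These identities extend to $\Omega$, so $p\notin\Omega$. Property (T) now applies to $\mu-\lambda\delta_p$ and to $(\bar a-\bar p)\mu$.

*Case 1: $p\in\Gamma$.* Take the exterior map of $\Gamma$ with $\Phi(1)=p$. Then $\int\zeta^{-k}d\mu=\lambda$ for all $k\ge1$. The Poisson integral of $\mu$ is therefore

$$\operatorname{Re}\Big(1-\lambda+\lambda\frac{1+\xi}{1-\xi}\Big),\qquad|\xi|<1 .$$

It is nonnegative, and the fraction ranges over the right half-plane. So $\lambda$ is real and positive. Thus $\mu$ is $\lambda\delta_p$ plus $1-\lambda$ times the uniform measure in $\zeta$. Applying (T) to $(\bar a-\bar p)\mu$ gives $\Phi_{-k}=0$ for all $k\ge1$. This is (b).

*Case 2: $p\notin\overline\Omega$.* Translate so that $p=0$. Let $\Phi$ be the exterior map of the curve $1/\Gamma$, and put $a(\zeta)=1/\Phi(\zeta)$. On $|\zeta|\ge1$, the function $a$ vanishes at infinity and has one simple pole $u$, with $|u|>1$.

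The functions $f_k=\zeta^{-k}(1-u/\zeta)$, $k\ge0$, are test functions. For $k\ge1$ they also vanish at $a=0$. Hence

$$\int f_k\,d\mu=0\quad(k\ge1),\qquad\int f_k\,\bar a\,d\mu=0\quad(k\ge0). \tag{14}$$

On $\mathbb T$ we have $\zeta^{-k}|\zeta-u|^2=f_k-\bar uf_{k-1}$. By the first part of (14), the measure $|\zeta-u|^2d\mu$ has a density that is a nonnegative trigonometric polynomial of degree at most one. Such a density is a multiple of $|\zeta-q|^2$ for some $|q|\le1$.

Conjugating the second part of (14) now shows that

$$\Psi(\zeta)=a(\zeta)\frac{(\zeta-q)(1-\bar q\zeta)}{\zeta(\zeta-u)}$$

has no Fourier coefficients of negative order. So $\Psi$ extends holomorphically into the unit disc, continuously up to $\mathbb T$. It is meromorphic outside, including at infinity, so Morera's theorem makes it rational. Thus

$$a(\zeta)=\Psi(\zeta)\frac{\zeta(\zeta-u)}{(\zeta-q)(1-\bar q\zeta)}$$

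is rational too. Besides $u$, its only possible pole is a simple pole at $q$, which requires $0<|q|<1$. Also $a(0)=0$ whenever $q\ne0$.

If $u$ is the only pole, $a$ is a multiple of $1/(\zeta-u)$, and hence $q=0$. Then $\Gamma$ is a circle and $d\mu$ is proportional to $|da|$, which falls under (a).

Otherwise $a$ has degree two, with poles $u,q$ and zeros $0,\infty$. It is then a multiple of $\zeta/((\zeta-u)(\zeta-q))$. Since $a(\zeta)=a(uq/\zeta)$, injectivity on $|\zeta|\ge1$ requires $|uq|<1$. This is (c). ∎

## APPENDIX D: PROOF OF THEOREM 4

We use the usual minimax device of bounding a supremum by an average. Each supremum may be assumed finite.

**(a)** Choose $t$ so that the closed disc of radius $\rho$ about $t$ lies in $\Omega$. For $z\in\mathbb T$,

$$g_ib_i^2=(\bar tz^2s_i^2+zs_i|s_i|^2)\,C(t+zs_i)-z^2s_i^2D(t+zs_i).$$

The right side is holomorphic on $|z|\le1$ and vanishes at $z=0$. For uniform $z$ we thus have $\mathbb E_z\operatorname{Re}L=r^2$. By (3) and Jensen's inequality,

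$$\mathbb E_zB\ge\frac{2w}{r^2}+\mathbb E_z\frac4{1-|G|^2}\ge\frac{2w}{r^2}+4. \tag{15}$$

If $\sup B$ equals the right side, then $B$ takes this value for all $z$ and for an open set of $t$. Theorem 2 applies, and (5) forces $\alpha=\beta$. The converse also follows from (5).

**(b)** Use principal coordinates, and let $g_\Gamma$ be the function $g$ belonging to $\mu_\Gamma$. Since $\mu_\Gamma$ has no atoms, $g_\Gamma$ is continuous and equals $\kappa$ on the closed region bounded by $\Gamma$. The kernel $\psi$ is even, so Fubini's theorem gives

$$\int g\,d\mu_\Gamma=\int g_\Gamma\,d\mu=\kappa .$$

The function $g$ is continuous at $\mu_\Gamma$-almost every point. Hence $\sup|g|\ge\kappa$ over the interior non-atoms. This proves the inequality, and $\mu_\Gamma$ attains it.

Suppose that a distribution on $\Gamma$ attains it. If $\kappa=0$, then $g\equiv0$ inside, and Lemma 1 gives $\mu=\mu_\Gamma$. If $\kappa>0$, then $g=\kappa$ almost everywhere on $\Gamma$. With $\Phi(\zeta)=\zeta+\kappa/\zeta$ as in Appendix B, distinct points $\xi,\zeta\in\mathbb T$ satisfy

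$$\psi(\Phi(\xi)-\Phi(\zeta))=\frac{\kappa-(\xi\zeta)^{-1}}{1-\kappa(\xi\zeta)^{-1}}=\kappa-(1-\kappa^2)\sum_{k\ge1}\kappa^{k-1}(\xi\zeta)^{-k}.$$

Integrating in $\zeta$ and comparing coefficients gives $\int\zeta^{-k}d\mu=0$ for all $k\ge1$. So $\mu=\mu_\Gamma$.

**(c)** Keep the same $\Phi$, and let $x=\Phi(\xi)$ with $|\xi|>1$. The integrand defining $g_\Gamma(x)$ is $(\bar x-1/\zeta-\kappa\zeta)/(x-\Phi(\zeta))$. Its only possible pole outside $\mathbb T$ is $\xi$, and the residue theorem gives

$$g_\Gamma(x)=\kappa+(1-|\xi|^{-2})\frac{\bar\xi-\kappa\xi}{\xi-\kappa/\xi}.$$

Also $|\Phi(\xi)-\Phi(\zeta)|\ge(1-\kappa)(|\xi|-1)$ for $\zeta\in\mathbb T$. Returning to the original scale, we obtain

$$|g_\Gamma(x)-\kappa|\le K_1\operatorname{dist}(x,\Omega)\qquad(x\in\mathbb C),$$

where $K_1$ depends only on $\Gamma$.

Put $\varepsilon=2\rho/\beta\le1/2$. Take $t=(1-\varepsilon)y$ with $y\sim\mu_\Gamma$, and take $z$ uniform and independent of $y$. The closed disc of radius $\rho$ about $t$ lies in $(1-\varepsilon/2)\overline\Omega\subset\Omega$. Fubini's theorem gives

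$$\mathbb EG=\mathbb E_z\Big\langle\int g_\Gamma\Big(\frac{a-zs_i}{1-\varepsilon}\Big)d\mu(a)\Big\rangle .$$

Each argument of $g_\Gamma$ is within $2(\rho+\varepsilon\alpha)$ of $a\in\Gamma$. Hence $|\mathbb EG-\kappa|\le K_2\rho$, with $K_2$ depending only on $\Gamma$. By convexity,

$$\frac4{1-|G|^2}\ge\frac4{1-\kappa^2}+\frac{8\kappa}{(1-\kappa^2)^2}(\operatorname{Re}G-\kappa).$$

Inserting this into the first inequality of (15) and averaging over $t$ proves (c). ∎

## APPENDIX E: PROOF OF THEOREM 5

**(a)** For $x\in\Omega$, the value $g(x)$ is the average of the function $R$ in (13) over $M$ equally spaced points of $\mathbb T$. The reciprocal of $R$ is a Blaschke product of degree two, so $R$ has total variation $4\pi$ on $\mathbb T$.

Divide $\mathbb T$ into $M$ equal arcs centered at these points. The mean of $R$ on each arc differs from its central value by at most half its variation on that arc. Summing gives $|g(x)-\kappa|\le2\pi/M$.

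Let $F_M$ and $F_\Gamma$ be the two information forms. By (1), if all $|g_i-\kappa|\le\delta$, then

$$\Big(1-\frac\delta{1-\kappa}\Big)F_\Gamma\preceq F_M\preceq\Big(1+\frac\delta{1-\kappa}\Big)F_\Gamma .$$

Therefore $|B_\Gamma/B_M-1|\le\delta/(1-\kappa)$. The stated bound follows from $1-\kappa=2\beta/(\alpha+\beta)$.

For $x$ in a compact subset of $\Omega$, the poles of $R$ stay in a fixed disc of radius less than one. By Cauchy's estimates, its Laurent coefficients at infinity decay exponentially, uniformly in $x$. Only the orders $-M,-2M,\dots$ contribute to $g-\kappa$, which proves the exponential decay.

**(b)** After a similarity, the smallest circle enclosing the anchors is $\mathbb T$. Its center is a convex combination of the anchors on it. One such anchor $e$ therefore satisfies $\int e\cdot a\,d\mu\le0$, where the dot is the Euclidean inner product.

Let $x$ approach $e$ along the segment $[0,e]$, which lies in the convex hull. Consider the information in the direction $e$, an average of one term per anchor. An anchor at $e$ contributes $1$. For any other anchor $a$, the term tends to

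$$\frac{(1-e\cdot a)^2}{|e-a|^2}\ge\frac{1-e\cdot a}2,$$

because $|a|\le1$. The limiting average is thus at least $1/2+1/M$. The largest eigenvalue of the information is $(1+|g|)/2$, so $\sup|g|\ge2/M$. This proves the lower bound.

For anchors at the $M$th roots of unity and $|x|<1$, equation (13) becomes

$$R(\zeta)=-\frac{\bar x}\zeta+(1-|x|^2)\sum_{k\ge2}x^{k-2}\zeta^{-k}.$$

Averaging over the anchors gives $g(x)=(1-|x|^2)x^{M-2}/(1-x^M)$. Hence

$$|g(x)|\le\frac{|x|^{M-2}+|x|^{M-1}}{1+|x|+\dots+|x|^{M-1}}\le\frac2M,$$

which matches the lower bound. ∎
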